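# Exact inference below the size of the filter for a class of hidden Markov models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kon Kam King, Papaspiliopoulos and Ruggiero showed that filtering, smoothing and likelihood evaluation can be carried out exactly, through finite mixtures, for Cox–Ingersoll–Ross signals with Poisson data and $K$-type Wright–Fisher signals with multinomial data. The mixtures grow with the size $n$ of the dataset, so any recursion that writes out the filter at each time needs order $n^2$, respectively $n^K$, operations. We show that exact inference is cheaper than this by a power of $n$. The likelihood, together with the filtering and smoothing moments at all times, can be computed in $n^{13/8+o(1)}$ arithmetic operations for the first model, and in $n^{K-c_K+o(1)}$ for the second, where $c_K=3(K-1)/(4(K^2+1))$. The complete mixture at any chosen time is then available at a lower cost. The algorithms are deterministic, involve no truncation, and their costs are uniform in the data and the parameters. They follow from general sufficient conditions that do not involve reversibility, duality or conjugacy.

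## 1 Introduction

A hidden Markov model (HMM) describes data $y_0,\dots,y_T$ as conditionally independent measurements of an unobserved Markov process, the *signal*. Such models are used throughout population genetics, ecology and econometrics; see Cappé et al. (2005). Inference rests on the *filtering* distributions $p(x_i\mid y_{0:i})$, the *smoothing* distributions $p(x_i\mid y_{0:T})$ and the *likelihood* $p(y_{0:T})$. For finite state spaces and linear Gaussian systems, the filter has a fixed number of parameters and the total cost is linear in $T$.

Chaleyat-Maurel and Genon-Catalot (2006) introduced *computable* filters, which are finite mixtures of growing size, and Papaspiliopoulos and Ruggiero (2014) derived them from a dual death process. Kon Kam King, Papaspiliopoulos and Ruggiero (2021), henceforth KPR, extended this to the likelihood and the smoothing distributions (their Theorems 2 and 4). They worked out the cases of Cox–Ingersoll–Ross (CIR) and Wright–Fisher (WF) signals. Later work has treated infinite-dimensional signals (Ascolani et al., 2023; Dalla Pria et al., 2025), more general duals (Kon Kam King et al., 2024) and large-sample behaviour (Malgieri et al., 2026). Related recursions use generating functions (Winner and Sheldon, 2016; Sheldon et al., 2018) or orthogonal polynomials (Steinrücken et al., 2014).

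These recursions advance one observation time at a time. An exact recursion of this kind pays, at each time, at least the current size of the filter. The usual remedy is to prune the mixtures, which gives up exactness.

This article shows that exact inference can cost polynomially less per observation than the size of the filter. Let $n$ be the number of observation times plus the sum of all observed counts. Table 1 compares worst-case costs.

| Signal | Recursions as stated in KPR | Writing out every filter | This article |
|---|---|---|---|
| CIR | $n^3$ | $n^2$ | $n^{13/8}$ |
| WF, 2 types | $n^5$ | $n^2$ | $n^{37/20}$ |
| WF, 3 types | $n^7$ | $n^3$ | $n^{57/20}$ |
| WF, $K$ types | $n^{2K+1}$ | $n^K$ | $n^{K-c_K}$ |

*Table 1. Orders of arithmetic cost. The last column omits a factor $n^{o(1)}$, and covers the likelihood and all filtering and smoothing moments up to a fixed order.*

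The method processes observations in blocks. A block acts on the generating polynomial of the filter as a differential and $q$-difference operator. Such an operator is local: a remainder of its output depends only on a slightly longer remainder of its input. We replace one long polynomial by many short remainders and apply the *same* small matrix to all of them. This is a matrix product, so it can be accelerated.

Several ingredients come from computer algebra. The combination of blocking with fast matrix multiplication goes back to Brent and Kung (1978). The closest work known to us is the reduction of products of differential operators to matrix products by evaluation and interpolation (van der Hoeven, 2002a; Benoit et al., 2012). Here we need to apply an operator to a single polynomial of much higher degree, in several variables and with rational and exponential coefficients. Obtaining posterior marginals by differentiating a likelihood is a known device (Darwiche, 2003). Our sequential CIR algorithm follows the pattern of relaxed computation (van der Hoeven, 2002b).

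Section 2 gives the general results and applies them to the two models. Section 3 summarises the algorithm, and Section 4 discusses limitations. Proofs are in the Appendix.

## 2 Exact block inference for a class of HMMs

### 2.1 Setting and computational goals

The signal has initial density $\nu_0$ and is observed at times $t_0<\dots<t_T$. Write $X_i=X_{t_i}$, let $P_i$ be the transition density from time $i-1$ to time $i$, and let $f_{i,x}$ be the emission density. Define

$$F_0\xi(x)=f_{0,x}(y_0)\xi(x),\qquad F_i\xi(x)=f_{i,x}(y_i)\int\xi(x')P_i(x\mid x')\,dx'\quad(i\ge1).$$

Then $\xi_i=F_i\cdots F_0\nu_0$ has integral $p(y_{0:i})$, assumed positive, and its normalisation is the filtering density.

Costs are numbers of arithmetic operations on real numbers. In the two applications, $O(n)$ exponentials and real powers are also evaluated to set up constants. The notation $\tilde O$ hides powers of $\log n$.

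Call a pair $(k,\varepsilon)$, with $k\ge1$ and $\varepsilon>0$, *feasible* if an $M\times M$ matrix can be multiplied by an $M\times\lceil M^k\rceil$ matrix in $O(M^{k+1+\varepsilon})$ operations, without divisions. It is known that

$$(k,\varepsilon)\text{ is feasible whenever }\varepsilon>1/(4k).\tag{1}$$

This is due to OpenAI (2026) for $k=1$ and to Uznański (2026) in general; see Amanov et al. (2026, Theorem 1.2) for arbitrary fields. We use (1) only to put numerical values on exponents. Section 3 gives the values that follow from earlier published bounds.

### 2.2 Sufficient conditions for block inference

Fix integers $d,b\ge1$ and let $\mathcal V=\mathbb R[z_1,\dots,z_d]$. For $\mathbf m\in\mathbb Z^d$ write $|\mathbf m|=\sum_jm_j$ and $\|\mathbf m\|=\max_j|m_j|$. Let $\mathbf 1=(1,\dots,1)$. Inequalities between vectors are coordinatewise.

The first assumption encodes each filter by a polynomial.

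**Assumption 1 (Finite expansion).** There are linear maps $G_{-1},\dots,G_T$ from $\mathcal V$ to integrable functions, linear operators $S_1,\dots,S_n$ on $\mathcal V$, and integers $0=n_{-1}<n_0<\dots<n_T=n$ such that

$$G_{-1}1=\nu_0,\qquad F_iG_{i-1}=G_iS_{n_i}\cdots S_{n_{i-1}+1}.$$

The numbers $\int G_Tz^{\mathbf m}$ with $|\mathbf m|=O(n)$ can be listed in $\tilde O(n^d)$ operations.

We call the $S_j$ *steps* and put $v_j=S_j\cdots S_11$. Thus $\xi_i=G_iv_{n_i}$.

**Assumption 2 (Bounded range).** Each step has the form

$$Sz^{\mathbf m}=\sum_{\|\mathbf s\|\le b}a_{\mathbf s}(\mathbf m)z^{\mathbf m+\mathbf s},$$

and each coefficient with $|\mathbf m|=O(n)$ can be evaluated in $\tilde O(1)$ operations.

Hence $v_j$ has $O(j^d)$ coefficients, and applying the steps one by one costs $\tilde O(n^{d+1})$. This is the order to be improved.

For the last assumption, fix $q\in(0,1)$ and $\varrho>0$, and let $\chi(\ell)=q^{\ell(\ell-1)/2}\varrho^\ell$. Fix also a product $D=\prod_hL_h$ of at most $b$ affine functions of $\mathbf m$. Each $L_h$ must have its gradient $\mathbf g_h$ in $\mathbb Z_+^d$ and satisfy $L_h(b\mathbf 1)>0$.

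**Assumption 3 (Algebraic coefficients).** Each step is of one of two kinds:

- *rational*: $a_{\mathbf s}(\mathbf m)=p_{\mathbf s}(\mathbf m)/D(\mathbf m)$ for $\mathbf m\ge b\mathbf 1$, where the $p_{\mathbf s}$ are polynomials of degree at most $b$ that may change from step to step;
- *spectral*: $Sz^{\mathbf m}=\chi(|\mathbf m|)z^{\mathbf m}$.

We speak of the *polynomial case* when $D=1$ and there are no spectral steps.

### 2.3 Block recursions

Fix a feasible pair with $k\ge\min(d,2)$ and $\varepsilon<1/d$. Put $\kappa=d$ in the polynomial case and $\kappa=2d+2$ otherwise. Let $B$ be the largest power of two not exceeding $n^{d/(dk+\kappa)}$, and let

$$c=\frac{d(1-d\varepsilon)}{dk+\kappa}>0.\tag{2}$$

Implied constants depend only on $d,b,k,\varepsilon$ and the $\mathbf g_h$.

#### 2.3.1 Filtering and likelihood

The main technical result is that $B$ steps can be taken for the price of about $B^{d\varepsilon}$ steps.

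**Proposition 1.** *Under Assumptions 2 and 3, a product of at most $B$ steps can be applied to a polynomial of degree $O(n)$ in $\tilde O(n^dB^{d\varepsilon})$ operations.*

**Theorem 2.** *Under Assumptions 1–3, the likelihood $p(y_{0:T})$ can be computed in $\tilde O(n^{d+1-c})$ operations. After this computation, for any $i$, all coefficients of the polynomial $v_{n_i}$ representing the filter at time $i$ can be obtained in $\tilde O(n^dB^{d\varepsilon})$ operations.*

By (1) we may take $k=d$ and $\varepsilon$ arbitrarily close to $1/(4d)$. Then $c$ is arbitrarily close to

$$\frac{3}{4(d+1)}\ \text{ in the polynomial case},\qquad\frac{3d}{4(d^2+2d+2)}\ \text{ in general},\tag{3}$$

and $B^{d\varepsilon}$ has exponent in $n$ arbitrarily close to one third of (3).

#### 2.3.2 Smoothing

Call a function $\varphi\ge0$ a *multiplier at time $i$* if $\varphi\,G_iv=G_iRv$ for all $v\in\mathcal V$, where $R$ has the form of a rational step with the same $b$ and $D$.

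**Theorem 3.** *Let Assumptions 1–3 hold, and let $\varphi_i$ be a multiplier at time $i$ for each $i$. Then the $T+1$ numbers $\mathbb E[\varphi_i(X_i)\mid y_{0:T}]$ can be computed in $\tilde O(n^{d+1-c})$ operations in total.*

### 2.4 Illustration

In both models the signal starts from its reversible law $\pi$, as in KPR. We write $N$ for the sum of all counts, put $n=T+1+N$, and fix an integer $r\ge1$. A computation is called *sequential* if its output for time $i$ is produced before $y_{i+1}$ is read, the sampling design being known in advance. The constants in Theorems 4 and 5 depend only on $r$, $K$ and the chosen exponent.

#### 2.4.1 Cox–Ingersoll–Ross signals

Let

$$dX_t=(\delta\sigma^2-2\gamma X_t)\,dt+2\sigma\sqrt{X_t}\,dW_t,\qquad\delta,\gamma,\sigma>0.$$

Then $\pi=\mathrm{Ga}(\alpha,\beta)$, with shape $\alpha=\delta/2$ and rate $\beta=\gamma/\sigma^2$. Let $Y_i\mid X_i\sim\mathrm{Po}(\lambda_iX_i)$. The times $t_i$ and exposures $\lambda_i>0$ are arbitrary.

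**Theorem 4.** *For every $\eta>0$, the following can be computed exactly in $O(n^{13/8+\eta})$ operations in total:*

1. *sequentially, $p(y_{0:i})$ and $\mathbb E[X_i^j\mid y_{0:i}]$ for all $i\le T$ and $j\le r$;*
2. *$\mathbb E[X_i^j\mid y_{0:T}]$ for all $i\le T$ and $j\le r$;*
3. *a table from which, for any $i$, the filtering and smoothing densities at time $i$ are obtained as explicit gamma mixtures in $O(n^{9/8+\eta})$ operations.*

The exact filter therefore runs at an amortised cost of $n^{5/8+o(1)}$ per step, although it has order $n$ components.

The model falls in the polynomial case with $d=1$. The dual death process acts on the generating polynomial of the mixture weights by an affine substitution, which we absorb into $G_i$. Each unit of count then contributes one step of the form

$$H_u=\alpha(z-u)+(z-u)^2\frac{d}{dz}.\tag{4}$$

#### 2.4.2 Wright–Fisher signals

Let $K\ge2$ and $\boldsymbol\alpha\in(0,\infty)^K$. The signal is the diffusion on the simplex with generator

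$$\mathcal A=\frac12\sum_j(\alpha_j-|\boldsymbol\alpha|x_j)\partial_j+\frac12\sum_{j,l}x_j(\delta_{jl}-x_l)\partial_j\partial_l,$$

and $\pi=\mathrm{Dir}(\boldsymbol\alpha)$. At time $t_i=i\Delta$ we observe a multinomial sample $\mathbf y_i$ with cell probabilities $X_i$. Sample sizes are arbitrary and may be zero.

**Theorem 5.** *Let $c_K=3(K-1)/(4(K^2+1))$. For every $\eta>0$, the following can be computed exactly in $O(n^{K-c_K+\eta})$ operations in total:*

1. *sequentially, $p(\mathbf y_{0:i})$ and all mixed filtering moments of order at most $r$, for all $i\le T$;*
2. *all mixed smoothing moments of order at most $r$, for all $i\le T$;*
3. *a table from which, for any $i$, the filtering and smoothing densities at time $i$ are obtained as explicit Dirichlet mixtures, with nonnegative weights, in $O(n^{K-1+c_K/3+\eta})$ operations.*

Here $d=K-1$, and we expand in the orthogonal polynomials of $\pi$. Prediction is one spectral step, and each sampled individual contributes one rational step.

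## 3 Implementation

Algorithm 1 summarises the computation behind Proposition 1.

> **Algorithm 1: One block**
>
> **Input:** a polynomial $v$ and at most $B$ steps with product $U$. **Result:** $Uv$.
>
> 1. Treat directly the monomials of $v$ that have some exponent below $b(B+1)$.
> 2. Tabulate $U$ on one small box of exponents, by multiplying the steps along a binary tree.
> 3. Rescale the rest of $v$, and reduce it to many remainders supported on that box.
> 4. Multiply the rescaled table by the matrix of remainders.
> 5. Reassemble by Chinese remaindering, and add the result of line 1.

The existence of a polynomial saving does not depend on the recent bound (1). By Alman et al. (2025), the pairs $(1,0.3714)$ and $(2,0.2501)$ are feasible. Formula (2) then gives exponents below $1.686$ for CIR, $1.875$ for two-type WF and $2.901$ for three-type WF. Lotti and Romani (1983) showed that for each $\varepsilon>0$ the pair $(k,\varepsilon)$ is feasible for all large $k$, which gives $c>0$ in every dimension.

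## 4 Discussion

For both models treated by KPR, exact inference costs polynomially less than listing the filters. Theorems 2 and 3 also apply without conjugacy, as shown by the remark after the proof of Theorem 4. We do not claim that every model satisfying the abstract conditions of KPR satisfies ours. In the WF case we need the observation times to lie on a regular grid.

The bounds count arithmetic operations. Chinese remaindering can be ill-conditioned, and the fastest matrix multiplication algorithms have large constants, so no floating-point speed-up is asserted. Even optimal matrix multiplication would only bring our CIR exponent down to $3/2$. We do not know whether the exact likelihood can be computed in nearly linear time.

## Appendix

We use the following standard facts (von zur Gathen and Gerhard, 2013). For univariate polynomials of degree $O(n)$, each of these costs $\tilde O(n)$:

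- multiplication, division with remainder, and affine substitution;
- simultaneous reduction modulo monic polynomials of total degree $O(n)$;
- Chinese remaindering, when those moduli are pairwise coprime.

Multipoint evaluation and interpolation are special cases.

### A lemma on local operators

**Lemma 6.** *Let $R\le w$ and $J$ be positive integers with $wJ=O(n)$. Let $\mathcal U$ act on Laurent polynomials by*

$$\mathcal Uz^{\mathbf m}=\sum_{\|\mathbf s\|\le R}P_{\mathbf s}(\mathbf m,q^{m_1})\,z^{\mathbf m+\mathbf s},\qquad\mathbf m\in\mathbb Z^d,$$

*where $P_{\mathbf s}$ is a polynomial of degree at most $w$ in each $m_j$ and less than $J$ in its last argument. Suppose the values $P_{\mathbf s}(\mathbf m,q^{m_1})$ are given on a box of integer points*

$$\mathcal K=\mathbf o+[0,4wJ)\times[0,4w)^{d-1},\qquad\|\mathbf o\|=O(n).$$

*Then, for any $f$ with exponents of size $O(n)$, one can compute $\mathcal Uf$ using $\tilde O(n^d)$ operations and $O(Jw^d/R^d)$ products of an $R^d\times R^d$ matrix by an $R^d\times O(n^d/(Jw^d))$ matrix.*

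*Proof.* Put $J_1=J$ and $J_j=1$ for $j>1$. For $t\in\mathbb Z_+$ let

$$\Phi_{j,t}(z_j)=\prod_{l=0}^{2J_j-1}(z_j-q^{tJ_j+l})^{2w},\qquad\Psi_{j,t}(z_j)=\prod_{l=0}^{J_j-1}(z_j-q^{tJ_j+l})^{w}.$$

For $\mathbf t\in\mathbb Z_+^d$, let $I_{\mathbf t}$ and $I'_{\mathbf t}$ be the ideals of the Laurent ring generated by the $\Phi_{j,t_j}$ and by the $\Psi_{j,t_j}$ respectively. We claim that

$$\mathcal UI_{\mathbf t}\subseteq I'_{\mathbf t}.\tag{5}$$

Let $Ef(z)=f(qz_1,z_2,\dots,z_d)$. The operator $\mathcal U$ is a linear combination of operators $z^{\mathbf s}\prod_j(z_j\partial_j)^{e_j}E^l$ with $e_j\le w$ and $0\le l<J$.

Suppose $f$ is divisible by $\Phi_{j,t_j}$. Then $E^lf$ is divisible by $\Psi_{j,t_j}^2$. For $j>1$ this is immediate. For $j=1$ it holds because $q^l$ times a root of $\Psi_{1,t_1}$ is a root of $\Phi_{1,t_1}$. Derivatives in the other variables preserve this factor, and at most $w$ derivatives in $z_j$ leave a factor $\Psi_{j,t_j}$. This proves (5).

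Choose $C_j=O(n/(wJ_j))$ so that $wJ_jC_j$ exceeds the possible spread of the exponents of $z_j$ in $\mathcal Uf$. Let $\mathbf t$ range over $\prod_j[0,C_j)$, which has $O(n^d/(Jw^d))$ elements. The computation has three stages.

*Reduction.* The polynomial $\Phi_{j,t}$ has degree $4wJ_j$, and $z_j$ is invertible modulo it. Hence there is a unique $f_{\mathbf t}\equiv f\pmod{I_{\mathbf t}}$ with exponents in $\mathcal K$. To find it, reduce $z^{-\mathbf o}f$ and multiply the remainder by $z^{\mathbf o}$. Negative exponents are handled by factoring out a monomial, whose residue is found by repeated squaring.

We reduce in one variable at a time, for all $\mathbf t$ together. Each univariate map takes $O(n)$ coefficients to $O(n)$ coefficients at cost $\tilde O(n)$, and is applied along $O(n^{d-1})$ lines. The total is $\tilde O(n^d)$.

*Multiplication.* Cover $\mathcal K$ by $O(Jw^d/R^d)$ disjoint cubes of side $R$. The operator $\mathcal U$ maps the monomials of one cube into the span of $3^d$ cubes. The matrices of these maps are given, and do not depend on $\mathbf t$. Placing the $f_{\mathbf t}$ in columns, we obtain all the $\mathcal Uf_{\mathbf t}$ from the stated matrix products and $O(n^d)$ additions.

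*Reconstruction.* By (5), $\mathcal Uf\equiv\mathcal Uf_{\mathbf t}\pmod{I'_{\mathbf t}}$. For fixed $j$, the $\Psi_{j,t}$ with $t<C_j$ are pairwise coprime, since $0<q<1$, and have total degree $wJ_jC_j$. After multiplication by a known monomial, $\mathcal Uf$ is a polynomial of smaller degree than this in each $z_j$. It is therefore recovered by Chinese remaindering in one variable at a time, at cost $\tilde O(n^d)$. ∎

### Proof of Proposition 1

Let $U$ be the product, $g$ the number of its spectral steps, and $v$ the input. The choice of $B$ gives $B^{dk+\kappa}=\Theta(n^d)$ and $B^2\le n$. Outside the polynomial case it also gives $B^4\le n$, because $k\ge\min(d,2)$ implies $4d\le dk+2d+2$.

*The boundary.* Let $\mathcal I=\{\mathbf m:\mathbf m\ge b(B+1)\mathbf 1\}$. Apply the steps one by one to the part of $v$ with exponents outside $\mathcal I$. Every monomial that arises has some exponent of size $O(B)$, so there are $O(Bn^{d-1})$ of them. The cost is $\tilde O(B^2n^{d-1})=\tilde O(n^d)$. We may now assume that $v$ is supported on $\mathcal I$.

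*The form of $U$ on $\mathcal I$.* For $\mathbf m\in\mathcal I$, the coefficient of $z^{\mathbf m+\mathbf s}$ in $Uz^{\mathbf m}$ is a sum over sequences of increments adding up to $\mathbf s$. Each term is a product of at most $B$ step coefficients. These are evaluated at points $\mathbf m+\mathbf s'\ge b\mathbf 1$, where $\|\mathbf s'\|\le bB$ and $\mathbf s'$ depends only on the sequence.

A spectral factor has the form

$$\chi(|\mathbf m|+j)=\chi(|\mathbf m|)\,\chi(j)\,q^{j|\mathbf m|},\qquad|j|\le dbB.$$

A rational factor has denominator $\prod_h(L_h(\mathbf m)+j_h)$, with integers $|j_h|\le|\mathbf g_h|bB$. So the denominator of every term divides

$$\mathcal D(\mathbf m)=\prod_h\ \prod_{|j|\le|\mathbf g_h|bB}(L_h(\mathbf m)+j)^B.$$

This polynomial has degree $O(B^2)$. Its factors are positive on $\mathcal I$, since $L_h(\mathbf m)+j\ge L_h(\mathbf m-bB\mathbf 1)\ge L_h(b\mathbf 1)$.

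Put $J_0=0$ in the polynomial case and $J_0=dbB^2$ otherwise. We obtain, for $\mathbf m\in\mathcal I$,

$$Uz^{\mathbf m}=\tau(\mathbf m)\sum_{\|\mathbf s\|\le bB}P_{\mathbf s}(\mathbf m,q^{|\mathbf m|})z^{\mathbf m+\mathbf s},\qquad\tau(\mathbf m)=\frac{\chi(|\mathbf m|)^g\,q^{-J_0|\mathbf m|}}{\mathcal D(\mathbf m)}>0.\tag{6}$$

Here $P_{\mathbf s}$ is a polynomial of total degree at most $bB+\deg\mathcal D$ in $\mathbf m$, and of degree at most $2J_0$ in its last argument.

All values of $\tau$ with $|\mathbf m|=O(n)$ cost $\tilde O(n^d)$. Indeed, each $L_h$ takes $O(n)$ values there, and the inner products in $\mathcal D$ are powers of ratios of cumulative products of positive numbers.

Now relabel exponents by the bijection $\mathbf m\mapsto(|\mathbf m|,m_2,\dots,m_d)$ of $\mathbb Z^d$. By (6), $Uv$ is obtained by multiplying the coefficients of $v$ by $\tau$ and then applying an operator $\mathcal U$ as in Lemma 6. Its parameters are $R=dbB$ and $J=2J_0+1$, with $w=R$ in the polynomial case and $w=\Theta(B^2)$ otherwise. In both cases

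$$Jw^d=\Theta(B^\kappa),\qquad wJ=O(n).$$

Take $o_j=b(B+1)$ for $j>1$ and $o_1=d(b(B+1)+4w)$. Then $\mathcal K$ lies in the relabelled set $\mathcal I$. The values required by Lemma 6 are thus the entries of $U$ in the columns indexed by $\mathcal K$, divided by $\tau$.

*The table.* Restrict the matrix of each step to the exponents within distance $R$ of $\mathcal K$. There are $O(B^\kappa)$ of these, and the restriction does not alter the required columns of $U$. Multiply the restricted matrices along a balanced binary tree.

A product of $h$ steps moves exponents by $O(h)$. After a partition into cubes of side $\Theta(h)$, multiplying two such products takes $O(B^\kappa/h^d)$ products of square matrices of size $O(h^d)$. Each costs $O(h^{d(k+1+\varepsilon)})$, since $k\ge1$. There are $O(B/h)$ nodes at this level of the tree, so the level costs

$$O\big(B^{\kappa+1}h^{d(k+\varepsilon)-1}\big)=O\big(B^{\kappa+dk+d\varepsilon}\big)=O(n^dB^{d\varepsilon}),$$

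using $h\le B$ and $d(k+\varepsilon)\ge1$. There are $O(\log n)$ levels.

*The application.* Lemma 6 uses $O(B^{\kappa-d})$ products of a square matrix of size $O(B^d)$ by a matrix with $O(n^d/B^\kappa)=O(B^{dk})$ columns. Their total cost is $O(B^{\kappa-d}B^{d(k+1+\varepsilon)})=O(n^dB^{d\varepsilon})$. ∎

### Proof of Theorem 2

Apply Proposition 1 to $\lceil n/B\rceil$ consecutive blocks, storing $v_0,v_B,v_{2B},\dots,v_n$. The cost is $\tilde O(n^{d+1}B^{d\varepsilon-1})=\tilde O(n^{d+1-c})$. By Assumption 1, $p(y_{0:T})=\int G_Tv_n$ takes a further $\tilde O(n^d)$ operations. Any $v_{n_i}$ is at most $B$ steps after a stored polynomial, so one more use of Proposition 1 gives it. ∎

### Proof of Theorem 3

Let $R_i$ represent $\varphi_i$, and let $\lambda_0,\dots,\lambda_T$ be indeterminates. Insert the operator $I+\lambda_iR_i$ after the step $S_{n_i}$. The identity is a rational step, with $p_{\mathbf 0}=D$, so the inserted operators are rational steps too. There are now at most $2n$ steps.

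The algorithm of Theorem 2 computes the polynomial

$$\mathcal L(\lambda)=\int(1+\lambda_T\varphi_T)F_T\cdots(1+\lambda_0\varphi_0)F_0\nu_0$$

in $\tilde O(n^{d+1-c})$ operations. The sequence of operations does not depend on $\lambda$. Neither does any divisor, because $\tau$ and the moduli in Lemma 6 do not involve the numerators $p_{\mathbf s}$. The algorithm is therefore a straight-line program for $\mathcal L$.

By the theorem of Baur and Strassen (1983), a straight-line program can be transformed into one that also computes all first partial derivatives of its output, with only a constant-factor increase in length. Finally, the Markov property gives

$$\frac{\partial\mathcal L}{\partial\lambda_i}(0)=\int F_T\cdots F_{i+1}(\varphi_i\xi_i)=p(y_{0:T})\,\mathbb E[\varphi_i(X_i)\mid y_{0:T}],$$

and $\mathcal L(0)=p(y_{0:T})$. ∎

### Proof of Theorem 4

*Verification of the assumptions.* For $W(z)=\sum_mw_mz^m$, write $\Gamma_\theta[W]=\sum_mw_m\mathrm{Ga}(\cdot\,;\alpha+m,\theta)$. The form of the gamma density gives

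$$x\,\Gamma_\theta[W]=\theta^{-1}\Gamma_\theta[\alpha zW+z^2W'],\qquad e^{-\lambda x}\Gamma_\theta[W]=\rho^\alpha\,\Gamma_{\theta+\lambda}[W(\rho z)],\tag{7}$$

where $\rho=\theta/(\theta+\lambda)$.

For prediction over a time $t$, put $a=(1-e^{-2\gamma t})/\beta$. The CIR transition law has Laplace transform

$$\mathbb E[e^{-sX_t}\mid X_0=x]=(1+as)^{-\alpha}\exp\{-e^{-2\gamma t}sx/(1+as)\}.$$

Let $1/\theta'=a+e^{-2\gamma t}/\theta$ and $p=e^{-2\gamma t}\theta'/\theta$. Integration against $\mathrm{Ga}(\alpha+m,\theta)$ yields

$$\frac{(1+as)^m}{(1+s/\theta')^{\alpha+m}}=(1+s/\theta')^{-\alpha}\Big(1-p+\frac{p}{1+s/\theta'}\Big)^m.$$

So prediction maps $\Gamma_\theta[W]$ to $\Gamma_{\theta'}[W(1-p+pz)]$. This is the binomial thinning found by Papaspiliopoulos and Ruggiero (2014).

Set $\theta_{-1}=\theta'_0=\beta$ and $p_0=1$. For $i\ge1$, obtain $\theta'_i,p_i$ from $\theta_{i-1}$ as above, with $t=t_i-t_{i-1}$. Put $\theta_i=\theta'_i+\lambda_i$ and $\rho_i=\theta'_i/\theta_i$. Define affine maps by

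$$A_{-1}(z)=z,\qquad A_i(z)=A_{i-1}(1-p_i+p_i\rho_iz)=:u_i+s_iz,$$

so that $s_i>0$, and let $\zeta_i=A_i(1)$. None of these quantities depends on the data. Finally let

$$G_iv=C_i\,\Gamma_{\theta_i}[v\circ A_i],\qquad C_{-1}=1,\qquad C_i=C_{i-1}\frac{\rho_i^\alpha}{y_i!}\Big(\frac{\lambda_i}{\theta_is_i}\Big)^{y_i}.$$

By (7) and the chain rule, with $H_u$ as in (4),

$$x\,G_iv=(\theta_is_i)^{-1}G_iH_{u_i}v,\qquad F_iG_{i-1}=G_iH_{u_i}^{y_i},\qquad\int G_iv=C_i\,v(\zeta_i).\tag{8}$$

The steps of time $i$ are $y_i$ copies of $H_{u_i}$, followed by an identity that marks the end of that time. There are $n$ steps in all. Since

$$H_uz^m=(\alpha+m)z^{m+1}-u(\alpha+2m)z^m+u^2mz^{m-1},$$

Assumptions 1–3 hold in the polynomial case, with $d=1$ and $b=r$. By (8), the functions $x^j$ with $j\le r$ are multipliers. Take $k=1$, so that $B=\Theta(\sqrt n)$. Part 2 follows from Theorem 3 and (3).

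*Part 1.* We may assume that $n$ is known, since restarting with a doubled guess costs only a constant factor. By (8), the output at time $i$ is determined by $v_{n_i}$ modulo $(z-\zeta_i)^{r+1}$. We run the forward pass of Theorem 2, applying each block once it is complete. It remains to produce these remainders inside a block.

Consider a run of $h$ consecutive steps, where $h$ is a power of two and the first step belongs to time $i$. Every time has at least one step, so the run involves only times $i,\dots,i+h-1$. Suppose the polynomial at the start of the run is known modulo $(z-\zeta_l)^{h+r}$ for each such time $l\le T$.

If $h=1$, report the output when the step is the identity closing time $i$, and otherwise do nothing. If $h>1$, proceed as follows.

- Shorten the remainders and process the first half of the run recursively.
- Form the matrix of the product $U$ of that half on polynomials of degree less than $h+r$. The binary tree used for Proposition 1 does this in $\tilde O(h^{2+\varepsilon})$ operations.
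- Multiply this matrix by the at most $h$ original remainders, in $O(h^{2+\varepsilon})$ operations.
- Reduce the results modulo $(z-\zeta_l)^{h/2+r}$ and process the second half recursively.

The operator $U$ is a differential operator of order at most $h/2$ with polynomial coefficients. Hence the reduced results are the correct remainders of the polynomial at the middle of the run. The second half starts at a time $i'\le i+h/2$, so the times $i',\dots,i'+h/2-1$ that it needs are all available. No step is used before the outputs preceding it have been reported.

The cost satisfies $\mathcal C(h)\le2\mathcal C(h/2)+\tilde O(h^{2+\varepsilon})$, so $\mathcal C(B)=\tilde O(nB^\varepsilon)$. At the start of a block the moduli have total degree $O(B^2)=O(n)$, so the initial remainders cost $\tilde O(n)$. Both costs are within that of applying the block.

*Part 3.* Store the forward pass for the data and for the time-reversed data. One application of Proposition 1 and an affine substitution give $\xi_i\propto\Gamma_\theta[\sum_mw_mz^m]$.

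By reversibility, $\pi(x)p(y_{i+1:T}\mid X_i=x)$ is the unnormalised predictive density at $t_i$ for the reversed data. It is therefore obtained in the same way, as a multiple of $\Gamma_\vartheta[\sum_l\tilde w_lz^l]$. Both rates are at least $\beta$.

The smoothing density is proportional to the product of these two functions divided by $\pi$. With $\theta^*=\theta+\vartheta-\beta$, it is the mixture of the $\mathrm{Ga}(\alpha+j,\theta^*)$ with weights proportional to

$$\frac{(\alpha)_j}{(\theta^*)^j}\sum_{m+l=j}\frac{w_m\theta^m}{(\alpha)_m}\,\frac{\tilde w_l\vartheta^l}{(\alpha)_l},$$

where $(\alpha)_j$ is the rising factorial. This is one polynomial product. The total cost is $\tilde O(nB^\varepsilon)$, which is $O(n^{9/8+\eta})$ for $\varepsilon$ close to $1/4$. ∎

*Remark.* Take $d$ independent CIR signals, each with its own parameters, and let $Y_i\sim\mathrm{Po}(\sum_j\lambda_{ij}X_i^{(j)})$. This emission is not conjugate to products of gamma densities. In the tensor product of the representations above, however, each unit of count is the step $\sum_j\lambda_{ij}(\theta_{ij}s_{ij})^{-1}H_{u_{ij}}$, with the $j$th term acting on $z_j$. So Theorems 2 and 3 apply in the polynomial case.

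### Proof of Theorem 5

*The basis.* For $\alpha,\beta>0$, let $\mathcal J_h^{\alpha,\beta}$ be the monic orthogonal polynomial of degree $h$ for $\mathrm{Beta}(\alpha,\beta)$. With $\Lambda=2h+\alpha+\beta$, the classical contiguous relations for Jacobi polynomials read

$$\mathcal J_h^{\alpha,\beta}=\mathcal J_h^{\alpha,\beta+1}-\frac{h(h+\alpha-1)}{(\Lambda-1)(\Lambda-2)}\,\mathcal J_{h-1}^{\alpha,\beta+1},\tag{9}$$

$$(1-u)\mathcal J_h^{\alpha,\beta}=-\mathcal J_{h+1}^{\alpha,\beta-1}+\frac{(h+\beta-1)(h+\alpha+\beta-2)}{(\Lambda-1)(\Lambda-2)}\,\mathcal J_h^{\alpha,\beta-1}\qquad(\beta>1).\tag{10}$$

For $h=0$, the last term of (9) is absent, and the last coefficient of (10) is $(\beta-1)/(\alpha+\beta-1)$.

Let $d=K-1$, and use the stick-breaking coordinates

$$x_j=u_j\prod_{l<j}(1-u_l)\quad(j\le d),\qquad x_K=\prod_{l\le d}(1-u_l).$$

Write $\bar\alpha_j=\alpha_j+\dots+\alpha_K$ and $\ell_j=m_j+\dots+m_d$, with $\ell_{d+1}=0$. Define

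$$Q_{\mathbf m}=\prod_{j=1}^d\psi^{j}_{\ell_j,\ell_{j+1}}(u_j),\qquad\psi^{j}_{l,e}(u)=(1-u)^e\,\mathcal J_{l-e}^{\alpha_j,\ \bar\alpha_{j+1}+2e}(u).$$

The $Q_{\mathbf m}$ with $|\mathbf m|\le\ell$ form a $\pi$-orthogonal basis of the polynomials in $x$ of degree at most $\ell$ (Dunkl and Xu, 2014, Section 5.3).

The generator is symmetric in $L^2(\pi)$. It multiplies a monomial of degree $\ell$ by $-\ell(\ell+|\boldsymbol\alpha|-1)/2$, up to terms of lower degree. Hence $Q_{\mathbf m}$ is an eigenfunction with this eigenvalue for $\ell=|\mathbf m|$ (cf. Griffiths, 1979). By reversibility, prediction maps $Q_{\mathbf m}\pi$ to $\chi(|\mathbf m|)Q_{\mathbf m}\pi$, with $q=e^{-\Delta}$ and $\varrho=e^{-\Delta|\boldsymbol\alpha|/2}$. This is a spectral step.

*Multiplication by a coordinate.* For any prescribed $e'\ge0$ with $|e'-e|\le1$, we have

$$(1-u)\psi^j_{l,e}\in\operatorname{span}\{\psi^j_{l',e'}:|l'-l|\le1,\ l'\ge e'\}.\tag{11}$$

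To see this, apply (9) twice if $e'=e+1$, apply (9) and then (10) if $e'=e$, and apply (10) twice if $e'=e-1$. In the last case the second parameter initially exceeds $2$, as required.

The first application has $\Lambda=2l+\bar\alpha_j$, and the second has $\Lambda\pm1$ in its place. So, for $l-e\ge2$, the coefficients in (11) are fixed rational functions of $(l,e)$ of bounded degree. Their denominators divide $\prod_{t=0}^3(2l+\bar\alpha_j-t)^2$. For all $l\ge e$, the coefficients can be evaluated in $O(1)$ operations.

To expand $x_jQ_{\mathbf m}$ for $j\le d$, write $u_j=1-(1-u_j)$ and use (11) on the $j$th factor with $e'=e$. Then treat the factors $j-1,\dots,1$ in turn. Each is multiplied by its own $1-u$, and we choose $e'$ equal to the new first index of the factor just treated. For $x_K$, start from factor $d$ with $e'=e=0$.

The result is a combination of polynomials $Q_{\mathbf m'}$ with $|\ell'_j-\ell_j|\le1$ for all $j$, hence with $\|\mathbf m'-\mathbf m\|\le2$. For $\mathbf m\ge2\cdot\mathbf 1$, its coefficients are rational functions of bounded degree with common denominator

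$$D_0(\mathbf m)=\prod_{j=1}^d\prod_{t=0}^3(2\ell_j+\bar\alpha_j-t)^2.$$

Take $D(\mathbf m)=\prod_{\|\mathbf s\|\le2r}D_0(\mathbf m+\mathbf s)^r$, and take $b$ large enough in terms of $K$ and $r$. Then $D$ has the form required in Section 2.2, and multiplication by any monomial in $x$ of degree at most $r$ is a rational step.

Let $G_iz^{\mathbf m}=C_iQ_{\mathbf m}\pi$, where $C_i$ is the product of the multinomial coefficients up to time $i$. Time $i$ contributes a spectral step (an identity if $i=0$), followed by $|\mathbf y_i|$ multiplications by coordinates. Orthogonality gives $\int G_iv=C_iv(0)$. Thus Assumptions 1–3 hold with $n$ steps, and the monomials of degree at most $r$ are multipliers. Since $d^2+2d+2=K^2+1$, part 2 follows from Theorem 3 and (3).

*Part 1.* As before, we may assume that $n$ is known. The output at time $i$ depends only on the coefficients of $v_{n_i}$ with $\|\mathbf m\|\le b$. Within a block, these depend only on the coefficients with $\|\mathbf m\|\le b(B+1)$ at the start of the block. Propagate that part step by step as the data arrive, and apply Proposition 1 to the whole polynomial when the block is complete. The extra cost per block is $\tilde O(B^{d+1})=\tilde O(n^d)$.

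*Part 3.* As for the CIR model, the forward and reversed passes give the expansions in the $Q_{\mathbf m}$ of

$$f=\xi_i/\pi,\qquad g=p(\mathbf y_{i+1:T}\mid X_i=\cdot\,),$$

at cost $\tilde O(n^dB^{d\varepsilon})=O(n^{K-1+c_K/3+\eta})$. The smoothing density is proportional to $fg\pi$, and $\deg(fg)\le N$. We convert it to a mixture in $\tilde O(n^d)$ operations. For the filter, replace $g$ by $1$.

First evaluate $f$ and $g$ on a product grid in $(u_1,\dots,u_d)$, with $N+1$ points of $(0,1)$ in each coordinate. Only the first factor of $Q_{\mathbf m}$ involves $m_1$, so we sum over $m_1$ first, then over $m_2$, and so on. Each stage evaluates $O(n^{d-1})$ univariate Jacobi expansions at $N+1$ points. An expansion of degree $O(n)$ in polynomials with a given three-term recurrence can be converted to the monomial basis in $\tilde O(n)$ operations (Bostan et al., 2010). So each stage costs $\tilde O(n^d)$.

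On the simplex there is a unique expansion $fg=\sum_{\mathbf k}b_{\mathbf k}x^{\mathbf k}$ over $\mathbf k\in\mathbb Z_+^K$ with $|\mathbf k|=N$. Moreover,

$$x^{\mathbf k}=\prod_{j=1}^du_j^{k_j}(1-u_j)^{N-k_1-\dots-k_j}.$$

Divide the grid values of $fg$ by $(1-u_1)^N$ and interpolate in $u_1/(1-u_1)$. This separates the values of $k_1$. For each $k_1$, do the same in $u_2$ with degree $N-k_1$, and continue. All the $b_{\mathbf k}$ are found in $\tilde O(n^d)$ operations.

The density is then the mixture of the $\mathrm{Dir}(\boldsymbol\alpha+\mathbf k)$, $|\mathbf k|=N$, with weights proportional to $b_{\mathbf k}\prod_j(\alpha_j)_{k_j}$.

Finally, Theorems 1 and 4 of KPR state, for this model, that the filtering and smoothing densities are mixtures with nonnegative weights of the $\mathrm{Dir}(\boldsymbol\alpha+\mathbf k)$ with $\mathbf k\le\sum_i\mathbf y_i$. So $fg$ is a nonnegative combination of monomials of degree at most $N$. Multiplying each monomial by the appropriate power of $\sum_jx_j=1$ and using uniqueness shows that $b_{\mathbf k}\ge0$. ∎
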